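# Which Classes Share a Synthetic Bias? A Characterization of Bias Transfer in Imbalanced Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-corrected data synthesis measures the loss bias of a generator on the majority class and uses it to correct the minority class. This is justified when the two biases agree uniformly over classifiers. We ask which pairs of classes have this property for logistic regression with an intercept. For generators that average independent observations with random weights, we give a necessary and sufficient condition, and we determine the transfer error up to a logarithmic factor. For SMOTE with all neighbours, the condition says that the difference of the class distributions is a directional derivative of the law of a Dirichlet process mean. Nontrivial solutions exist in every dimension. However, the majority distribution and the minority mean determine the whole minority distribution, and radially concentrated classes in high dimension must have nearly equal means. For SMOTE with $K=o(n)$ neighbours on smooth domains, no two distinct classes share their leading bias.

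## 1 Introduction

Synthetic oversampling is a standard response to class imbalance. SMOTE (Chawla et al., 2002) interpolates between neighbouring minority observations, and mixup (Zhang et al., 2018) interpolates between random pairs. Both distort the distribution that they imitate. For example, uniform interpolation between independent observations removes a third of the variance (Blagus and Lusa, 2013).

Recent theory studies this distortion for the minority class. Sakho et al. (2024) analyse the SMOTE density. Ahmad et al. (2025) and Xia and Klusowski (2026) bound its cost for Lipschitz losses by terms of order $(K/n)^{1/d}$, up to logarithms. Ma and Zhang (2026) expand the excess risk in terms of the generator mismatch.

Lyu et al. (2025) take a different route. They run the same generator on part of the majority class, measure its loss bias on held-out observations, and add the result to the minority loss. Their guarantee assumes *uniform bias transfer*: the two loss biases must be close for every classifier. They give a sufficient condition, and an example with reflected Gaussian classes and no intercept. To our knowledge, no necessary and sufficient condition is known for any interpolating generator. We therefore ask: **when do two different populations suffer the same bias from the same generator?**

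We make three contributions.

**A characterization of bias transfer.** For every generator that mixes independent observations, transfer is equivalent to a single identity between the classes, and the error in that identity controls the transfer error in both directions. For SMOTE with all neighbours we parametrize all solutions by Dirichlet means.

**Limits of the assumption.** Exact transfer confines the minority distribution to a family with at most $d$ parameters. For informative, radially concentrated classes in high dimension, the transfer error has a dimension-free lower bound.

**Rigidity of local SMOTE.** We compute the leading bias of SMOTE, including its boundary term, and prove that it identifies the population. Hence no choice of majority generation size or neighbour count, with $K=o(n)$, improves the order of the uniform loss bias.

The proofs borrow several classical tools. Contraction and size-biasing for random weighted sums come from the theory of smoothing transforms (Durrett and Liggett, 1983; Rösler, 1992; Liu, 2000). Van Assche (1987) studied uniform interpolation through Stieltjes transforms, and Pitman (2018) surveys Dirichlet means. The rate $n^{-2/d}$ is known for nearest-neighbour matching (Abadie and Imbens, 2006; Viel et al., 2025), so our claim for local SMOTE concerns the limiting functional and its rigidity. We also use the gradient formula for the distance to a measure (Chazal et al., 2011).

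## 2 Methodology

Let $P_0$ and $P_1$ be the majority and minority distributions on $\mathbb R^d$. Throughout, they have finite means $\mu_y$ and covariances $\Sigma_y$. Put $\delta=\mu_1-\mu_0$ and write $Pg=\int g\,dP$.

### 2.1 Bias Transfer

Let $\tilde P_y$ be the law of one synthetic observation from class $y$, averaged over the training sample. We call $\nu_y=P_y-\tilde P_y$ the bias measure.

Let $s(t)=\log(1+e^t)$, $\sigma=s'$ and $g_{\beta,b}(x)=s(\beta^\top x+b)$. The classifier $f(x)=\sigma(\beta^\top x+b)$ has cross-entropy losses
$$\ell_f(x,0)=g_{\beta,b}(x),\qquad \ell_f(x,1)=g_{\beta,b}(x)-(\beta^\top x+b).$$
Its loss biases are $\Delta_y(\beta,b)=\nu_y\ell_f(\cdot,y)$.

Let $L^*$ be the balanced risk and $w=(n_0-n_1)/(2n_0)$, where $n_y$ are the class sizes. Under balanced augmentation, the uncorrected and corrected population objectives of Lyu et al. (2025) are
$$L^*-w\Delta_1\qquad\text{and}\qquad L^*-w(\Delta_1-\Delta_0).\tag{2.1}$$
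We study the transfer error
$$\varepsilon(B)=\sup_{\|\beta\|\le B,\ b\in\mathbb R}|\Delta_1(\beta,b)-\Delta_0(\beta,b)|.$$
A pair *transfers exactly* if $\Delta_1=\Delta_0$ for all $(\beta,b)$ in some neighbourhood of the origin.

Assumption 3.4 of Lyu et al. (2025) bounds the same difference almost surely over the fitted generator. Such a bound survives averaging, so our lower bounds apply to their constant. Our exact solutions concern the averaged bias, around which a fitted generator still fluctuates.

### 2.2 Synthetic Generators

A *mixing generator* outputs $\sum_{j=1}^kW_jX_j$. Here $X_1,\dots,X_k$ are distinct training observations chosen at random, and $W$ is an independent random probability vector with the same law for both classes. We assume
$$\lambda=\mathbb E\sum_jW_j^2<1 .$$
Examples include within-class mixup and the shrinkage of bootstrap draws toward their sample centroid, with equal training sizes. Mixing preserves the mean and multiplies the covariance by $\lambda$.

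SMOTE with training size $n$ outputs $X+U(X'-X)$. Here $X$ is a random training point, $X'$ is chosen uniformly among its $K$ nearest neighbours, and $U$ is uniform on $[0,1]$. For $K=n-1$ it is a mixing generator with $\lambda=2/3$. We call the case $K=o(n)$ *local SMOTE*.

## 3 Theoretical Properties

We first characterize transfer for mixing generators, then solve the resulting equation for SMOTE with all neighbours. We next derive an obstruction in high dimension, and finally treat local SMOTE. Proofs are in the Appendix.

The characterization uses one auxiliary random vector. Draw an index $I$ with $\mathbb P(I=j\mid W)=W_j$. With independent $X_i^{(y)}\sim P_y$, set
$$A=W_I,\qquad D=\sum_{i<I}W_iX_i^{(1)}+\sum_{i>I}W_iX_i^{(0)} .$$
For independent copies $(A_i,D_i)$, define
$$Z=\sum_{i\ge1}A_1\cdots A_{i-1}D_i .\tag{3.1}$$
The series converges absolutely almost surely, because $\mathbb EA=\lambda<1$. Let $\mathcal C$ denote the $C^1$ functions with bounded gradient, and put
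$$R(g)=P_1g-P_0g-\delta^\top\mathbb E\nabla g(Z),\qquad g\in\mathcal C .$$

**Theorem 3.1.** *Consider a mixing generator.*

*(i) The following are equivalent: (a) the pair transfers exactly; (b) $\nu_1=\nu_0$; (c) $R(g)=0$ for every $g\in\mathcal C$.*

*(ii) Fix $B>0$. Let $\varepsilon=\varepsilon(B)$, $\bar\varepsilon=B^2\max_y\|\Sigma_y\|_{\rm op}/8$ and $\rho=\sup_{\|\beta\|\le B,\,b}|R(g_{\beta,b})|$. Then $\varepsilon\le\bar\varepsilon$, and if $\varepsilon>0$,*
$$\frac{\varepsilon}{2}\le\rho\le\frac{\varepsilon}{1-\lambda}\Big(2+\log\frac{\bar\varepsilon}{\varepsilon}\Big).$$

Condition (c) is a probabilistic mean value identity in the sense of Di Crescenzo (1999), whose intermediate point is dictated by the generator. Part (ii) shows that approximate transfer is equivalent to approximate validity of this identity, with no explicit dependence on $d$.

**Corollary 3.1.** *Consider a mixing generator.*

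*(i) Given $P_0$, at most one distribution with a prescribed mean transfers exactly with it.*

*(ii) Exact transfer implies $\Sigma_0=\Sigma_1$ and $\mathcal W_1(P_0,P_1)=\|\delta\|$, where $\mathcal W_1$ is the Wasserstein distance. Every linear score is stochastically ordered between the classes.*

*(iii) Distinct translates of a distribution do not transfer exactly unless it is a point mass.*

Thus exact transfer, although stated only in terms of biases, is a parametric model for the minority class given the majority class. For SMOTE with all neighbours, this model can be written down.

**Theorem 3.2.** *Consider SMOTE with $K=n-1$. Let $\bar P$ have finite second moments. Let $Q$ be the law of $\int x\,\Pi(dx)$, where $\Pi$ is a Dirichlet process with parameter measure $2\bar P$, and let $\partial_\delta Q$ be its distributional derivative along $\delta$.*

*(i) There is an exactly transferring pair with $(P_0+P_1)/2=\bar P$ and mean difference $\delta$ if and only if $\partial_\delta Q$ is a signed measure with $|\partial_\delta Q|\le2\bar P$. The pair is then unique:*
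$$P_1=\bar P-\tfrac12\partial_\delta Q,\qquad P_0=\bar P+\tfrac12\partial_\delta Q .\tag{3.2}$$

*(ii) Suppose that such a pair has bounded support. For $\theta\in\mathbb R^d$ and large $z$, let $\psi_y(z)=\exp\int\log(z-\theta^\top x)\,dP_y(x)$. Then*
$$\psi_1(z)=\psi_0(z)\Big\{1-\theta^\top\delta\int_z^\infty\psi_0(t)^{-2}\,dt\Big\}.\tag{3.3}$$

Formula (3.3) determines all moments of every projection of $P_1$. It therefore recovers the minority distribution from $P_0$ and $\delta$ alone. Part (i) also holds for mixup with symmetric weights, with $Q$ the stick-breaking mean in Appendix A.3.

We next consider high dimension. Mixing commutes with affine maps, so when $\Sigma_0+\Sigma_1$ is invertible we may standardize the covariates. Then $\|\delta\|$ is the Mahalanobis distance between the classes.

**Theorem 3.3.** *Consider a mixing generator, with $\mu_0+\mu_1=0$ and $\Sigma_0+\Sigma_1=2I_d$. Suppose that*
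$$\tau_y^2=\operatorname{Var}_{P_y}\|X-\mu_y\|^2\quad\text{and}\quad m_4=\max_y\sup_{\|\theta\|=1}\mathbb E_{P_y}(\theta^\top X)^4$$
*are finite. Then, for a universal constant $C$,*
$$\|\delta\|\le\frac{3(\tau_0+\tau_1)}{d+2}+\frac{C\,m_4^{3/4}}{1-\lambda}\,\varepsilon(1)^{1/4}.$$

If the coordinates are independent within each class and $m_4$ is bounded, the first term is $O(d^{-1/2})$. The same holds under a Poincaré inequality with bounded constant $C_P$, since then $\tau_y^2\le8C_Pd$. In these models, classes whose means stay a fixed distance apart have a transfer error bounded away from zero as $d\to\infty$, for a fixed generator. The proof uses only the intercept $b=1$.

For local SMOTE we need a regularity condition. The two classes may have different supports.

**Assumption 3.1 (Smooth class).** The distribution has density $p\,1_\Omega$. The set $\Omega$ is a bounded connected open domain with $C^1$ boundary and outward normal $\mathbf n$, and $p$ is positive and $C^1$ on $\bar\Omega$.

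Let $v_d$ be the volume of the unit ball. Define
$$c_{n,K}=\frac{v_d^{-2/d}}{K}\sum_{k=1}^K\frac{\Gamma(k+2/d)\,\Gamma(n)}{\Gamma(k)\,\Gamma(n+2/d)}\asymp\Big(\frac Kn\Big)^{2/d},$$
together with the constants
$$a_d=\frac{d+1}{3d^2},\qquad b_d=\frac{2^{2/d}-1}{4}-\frac1{6d}.$$
Both are positive, since $2^{2/d}-1\ge2\log2/d$.

**Proposition 3.1.** *Let $P$ satisfy Assumption 3.1, let $K/n\to0$, and let $g\in C^3(\mathbb R^d)$. Then the SMOTE bias satisfies*
$$\frac{(P-\tilde P)g}{c_{n,K}}\longrightarrow\Lambda_P(g):=b_d\int_{\partial\Omega}p^{1-2/d}\,\partial_{\mathbf n}g\,dS-a_d\int_\Omega p^{-2/d}\,\nabla p^\top\nabla g\,dx .$$
*The ratio is bounded uniformly over functions whose derivatives of orders one to three have a common bound.*

Lyu et al. (2025, Proposition 3.2) obtain a larger bias, of order $n^{-1/d}$, under a drift condition (B3). There is no conflict, because (B3) fails for every $C^3$ loss under Assumption 3.1; see Appendix A.5.

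**Theorem 3.4.** *Let $P_0\ne P_1$ satisfy Assumption 3.1. Run SMOTE with $K_1$ neighbours on $n_1$ minority observations, and with $K_0$ neighbours on $n_{0g}$ majority observations. If $K_1/n_1\to0$ and $K_0/n_{0g}\to0$, then for every $B>0$,*
$$\sup_{\|\beta\|\le B,\,b}|\Delta_1(\beta,b)|\asymp\Big(\frac{K_1}{n_1}\Big)^{2/d},\qquad\varepsilon(B)\asymp\Big(\frac{K_1}{n_1}\Big)^{2/d}+\Big(\frac{K_0}{n_{0g}}\Big)^{2/d}.$$
*The constants may depend on $P_0$, $P_1$ and $B$. The lower bounds remain valid on any fixed neighbourhood of $(\beta,b)=0$.*

The corrected objective therefore has a uniform bias of at least the same order as the uncorrected one. For fixed $K_1$ and $d>4$, this bias exceeds the sampling scale $n_1^{-1/2}$.

## 4 Examples

**An informative pair with exact transfer.** Use SMOTE with $K=n-1$, and let $\bar P$ be the arcsine law on $[-1,1]$. Its Dirichlet mean has density $\frac8{3\pi}(1-x^2)^{3/2}$ (Cifarelli and Melilli, 2000). By Theorem 3.2, the exactly transferring pairs with this pooled law have densities
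$$p_y(x)=\frac{1+4(2y-1)\,\delta\,x(1-x^2)}{\pi\sqrt{1-x^2}},\qquad|\delta|\le\frac{3\sqrt3}8 .$$
At the endpoint, the balanced Bayes error is $(1-\sqrt3/\pi)/2\approx0.22$. The generator removes a third of each class variance. Nevertheless, the corrected objective in (2.1) equals $L^*$ for every slope and intercept.

**Solutions in every dimension.** Keep this generator and take $\bar P=N(0,I_d)$. Write $\varphi_t$ for the $N(0,tI_d)$ density. Let $\omega_i=A_1\cdots A_{i-1}(1-A_i)$ be the Dirichlet weights, where the $A_i$ are independent Beta$(2,1)$, and let $S=\sum_i\omega_i^2$. Then $Q$ has density $q=\mathbb E\varphi_S$. Since $te^{-ct^2/2}\le c^{-1/2}$,
$$\frac{\|\nabla q(x)\|}{\varphi_1(x)}\le\mathbb E\Big[\|x\|\,S^{-1-d/2}e^{-\|x\|^2(1-S)/(2S)}\Big]\le\mathbb E\big[S^{-(d+1)/2}(1-S)^{-1/2}\big].$$

The last expectation is finite. For each $r$, we have $S\ge(\sum_{i\le r}\omega_i)^2/r\ge\max_{i\le r}(1-A_i)^2/r$. Hence $\mathbb P(S\le t)\le(4rt)^{r/2}$, and $S$ has all negative moments. Also $1-S\ge2A_1(1-A_1)$, so $\mathbb E(1-S)^{-3/4}<\infty$. Hölder's inequality now applies. Consequently, (3.2) gives an exactly transferring pair for every sufficiently small $\delta\in\mathbb R^d$.

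**Gaussian classes.** Let $P_1=N(\mu,\Sigma)$ and $P_0=N(-\mu,\Sigma)$, with $\mu\ne0$, $\Sigma$ positive definite and any mixing generator. Reflection gives $\Delta_0(\beta,b)=\Delta_1(\beta,-b)$. Transfer is thus exact without an intercept, as in the example of Lyu et al. (2025).

Now allow an intercept. At the optimum $(\beta^*,0)$, where $\beta^*=2\Sigma^{-1}\mu$,
$$\nabla_\beta(\Delta_1-\Delta_0)=0,\qquad\partial_b(\Delta_1-\Delta_0)=2\,\partial_b\Delta_1 .$$
Put $a^2=4\mu^\top\Sigma^{-1}\mu$ and $h(u)=\mathbb E\sigma(a^2/2+uN)$, with $N$ standard normal. Then $\partial_b\Delta_1=h(a)-\mathbb Eh(a\|W\|_2)$. For $u>0$, we have $h'(u)=u\,\mathbb E\sigma''(a^2/2+uN)<0$, because $\sigma''$ is odd and negative on $(0,\infty)$. Hence $\partial_b\Delta_1<0$.

The correction removes the slope component of the gradient bias and exactly doubles the intercept component. In particular, the optimal classifier is not a stationary point of the corrected objective.

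**Aligning the means.** One can translate the majority observations by $\delta$ before measuring their bias. For a mixing generator, Theorem 3.1 then applies to a pair with equal means. The modified correction is exact if and only if the classes are translates, which repairs the Gaussian example. Part (ii) also limits its value. Using the translated majority distribution directly in place of $P_1$ has uniform loss error $\rho$, which exceeds the transfer error by at most the logarithmic factor shown there.

## 5 Discussion

The bias of an interpolating generator nearly identifies the population that produced it. For mixing generators, only the mean is left free. For local SMOTE on smooth domains, nothing is. Uniform bias transfer is therefore a strong structural assumption, although it has informative exact solutions.

The results have three limitations. (i) SMOTE with $K/n$ tending to a limit in $(0,1)$ is not covered, nor is local SMOTE in growing dimension. (ii) For more than two parents, the characterization and uniqueness hold, but we have no explicit existence criterion. (iii) Failure of uniform transfer does not rule out a gain by a constant factor, or a gain at one particular classifier. Our results are thus compatible with the empirical improvements reported by Lyu et al. (2025).

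## References

- Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.
- Ahmad, T., Kalan, M. M., Portier, F. and Stupfler, G. (2025). Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. arXiv:2510.20472.
- Blagus, R. and Lusa, L. (2013). SMOTE for high-dimensional class-imbalanced data. *BMC Bioinformatics* 14.
- Chawla, N. V., Bowyer, K. W., Hall, L. O. and Kegelmeyer, W. P. (2002). SMOTE: synthetic minority over-sampling technique. *J. Artif. Intell. Res.* 16.
- Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11.
- Cifarelli, D. M. and Melilli, E. (2000). Some new results for Dirichlet priors. *Ann. Statist.* 28.
- Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18.
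- Di Crescenzo, A. (1999). A probabilistic analogue of the mean value theorem and its applications to reliability theory. *J. Appl. Probab.* 36.
- Durrett, R. and Liggett, T. M. (1983). Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64.
- Liu, Q. (2000). On generalized multiplicative cascades. *Stochastic Process. Appl.* 86.
- Lyu, P., Ma, Z., Zhang, L. and Zhang, A. R. (2025). Bias-corrected data synthesis for imbalanced learning. arXiv:2510.26046.
- Ma, Z. and Zhang, A. R. (2026). Synthetic augmentation in imbalanced learning: when it helps, when it hurts, and how much to add. arXiv:2601.16120.
- Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.
- Rösler, U. (1992). A fixed point theorem for distributions. *Stochastic Process. Appl.* 42.
- Sakho, A., Malherbe, E. and Scornet, E. (2024). Do we need rebalancing strategies? arXiv:2402.03819.
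- Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.
- Van Assche, W. (1987). A random variable uniformly distributed between two independent random variables. *Sankhyā A* 49.
- Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
- Xia, E. and Klusowski, J. M. (2026). Classification imbalance as transfer learning. arXiv:2601.10630.
- Zhang, H., Cisse, M., Dauphin, Y. N. and Lopez-Paz, D. (2018). mixup: beyond empirical risk minimization. *ICLR*.

## Appendix A: Proofs of Main Results

### A.1 Two Lemmas on the Logistic Loss

Call a functional on $\mathcal C$ *admissible* if it has the form $g\mapsto\int\nabla g^\top dJ$ for a finite vector measure $J$. A signed measure $\nu$ with zero mass and finite first moment is admissible, because
$$\nu g=\int\!\!\int_0^1\nabla g(tx)^\top x\,dt\,d\nu(x).$$
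Hence $\nu_y$, $R$ and $\Lambda_P$ are admissible.

**Lemma 1.** *Let $\Lambda_0,\Lambda_1$ be admissible. If $\Lambda_1\ell_f(\cdot,1)=\Lambda_0\ell_f(\cdot,0)$ for all $(\beta,b)$ near the origin, then $\Lambda_1=\Lambda_0$.*

*Proof.* Let $J_y$ represent $\Lambda_y$, and put $J=J_1-J_0$. The hypothesis reads
$$\int\sigma(\beta^\top x+b)\,\beta^\top dJ(x)=\beta^\top J_1(\mathbb R^d).$$
The function $\sigma$ is bounded and analytic on the strip $|\operatorname{Im}z|<\pi/2$. For each small $\beta$, the identity therefore extends to all real $b$.

Differentiate in $b$ and take the Fourier transform in $b$. The transform of $\sigma'$ is $\pi t/\sinh(\pi t)$, which never vanishes. Thus $\int e^{it\beta^\top x}\beta^\top dJ(x)=0$ for all $t$ and all small $\beta$. This says that $\operatorname{div}J=0$ as a distribution.

Every $g\in\mathcal C$ grows at most linearly. Cutting off and mollifying it gives test functions whose gradients converge boundedly and pointwise to $\nabla g$. Hence $\int\nabla g^\top dJ=0$. ∎

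**Lemma 2.** *For admissible $\Lambda$, put $N_\Lambda(r)=\sup_{\|\beta\|\le r,\,b}|\Lambda g_{\beta,b}|$. Then $N_\Lambda(ar)\le aN_\Lambda(r)$ for $0<a\le1$.*

*Proof.* We use the classical self-decomposability of the logistic law. Its characteristic function is $\phi(t)=\prod_{j\ge1}(1+t^2/j^2)^{-1}$, and
$$\frac{\phi(t/a)}{\phi(t)}=\prod_{j\ge1}\Big\{a^2+\frac{1-a^2}{1+t^2/(aj)^2}\Big\}.$$
By Lévy's continuity theorem, this is the characteristic function of a random variable $\xi$. It follows that $\sigma(at)=\mathbb E\sigma(t-\xi)$, and so $\nabla g_{a\beta,b}=a\,\mathbb E\nabla g_{\beta,\,b/a-\xi}$. Integrate against $J$. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.1

Write $\eta=P_1-P_0$ and $\kappa=\nu_1-\nu_0$. Each $\nu_y$ annihilates affine functions, so
$$\Delta_1(\beta,b)-\Delta_0(\beta,b)=\kappa g_{\beta,b}.\tag{A.1}$$
Together with Lemma 1, this proves that (a) and (b) are equivalent.

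Define an operator on $\mathcal C$ by
$$\mathcal Tg(x)=\mathbb E\,\frac{g(Ax+D)-g(D)}{A},\qquad\text{so that}\qquad\nabla\mathcal Tg(x)=\mathbb E\nabla g(Ax+D).$$
Note that $A>0$ almost surely. Let $D^{(j)}=\sum_{i<j}W_iX_i^{(1)}+\sum_{i>j}W_iX_i^{(0)}$. Replacing the majority parents by minority parents one at a time gives
$$(\tilde P_1-\tilde P_0)g=\sum_j\mathbb E\big[g(W_jX_j^{(1)}+D^{(j)})-g(W_jX_j^{(0)}+D^{(j)})\big].$$
Terms with $W_j=0$ vanish. Multiplying and dividing the other terms by $W_j$ shows that the sum equals $\eta(\mathcal Tg)$. Hence
$$\kappa g=\eta(g-\mathcal Tg).\tag{A.2}$$

By (3.1), $Z$ has the law of $AZ+D$, with $Z$ independent of $(A,D)$. Therefore $\mathbb E\nabla\mathcal Tg(Z)=\mathbb E\nabla g(Z)$, and (A.2) becomes
$$\kappa g=R(g)-R(\mathcal Tg).\tag{A.3}$$

Let $A_{(m)}=A_1\cdots A_m$, and let $Z_m$ be the $m$th partial sum of (3.1). Induction gives
$$\nabla\mathcal T^mg(x)=\mathbb E\nabla g(A_{(m)}x+Z_m).$$
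Almost surely, $A_{(m)}\to0$ and $Z_m\to Z$. These gradients thus converge boundedly to the constant $\mathbb E\nabla g(Z)$. Since $\eta$ is admissible, $\eta(\mathcal T^mg)\to\delta^\top\mathbb E\nabla g(Z)$. Applying (A.2) to $\mathcal T^mg$ and summing yields
$$R(g)=\sum_{m\ge0}\kappa(\mathcal T^mg).\tag{A.4}$$
Identities (A.3) and (A.4) prove that (b) and (c) are equivalent.

For part (ii), note that
$$\nabla\mathcal T^mg_{\beta,b}=\mathbb E\big[A_{(m)}^{-1}\,\nabla g_{A_{(m)}\beta,\;b+\beta^\top Z_m}\big].$$
For admissible $\Lambda$ and $\|\beta\|\le B$, this gives
$$|\Lambda(\mathcal T^mg_{\beta,b})|\le\mathbb E\big[A_{(m)}^{-1}N_\Lambda(A_{(m)}B)\big].\tag{A.5}$$
Take $\Lambda=R$ and $m=1$. Lemma 2 bounds the right side by $\rho$, so (A.1) and (A.3) give $\varepsilon\le2\rho$.

For the other direction, convexity gives $g_{\beta,b}(\mu_y)\le\tilde P_yg_{\beta,b}\le P_yg_{\beta,b}$. Since $s''\le1/4$,
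$$0\le\nu_yg_{\beta,b}\le\beta^\top\Sigma_y\beta/8 .$$
In particular $\varepsilon\le\bar\varepsilon$. Combining this bound with Lemma 2, we get $N_\kappa(aB)\le\min(a\varepsilon,a^2\bar\varepsilon)$ for $0<a\le1$. As $\mathbb EA_{(m)}=\lambda^m$, (A.4) and (A.5) imply
$$\rho\le\sum_{m\ge0}\min(\varepsilon,\lambda^m\bar\varepsilon).$$
Split the sum at $m_0=\lceil\log(\bar\varepsilon/\varepsilon)/\log(1/\lambda)\rceil$. It is at most $m_0\varepsilon+\varepsilon/(1-\lambda)$. The inequality $\log(1/\lambda)\ge1-\lambda$ completes the proof of the theorem.

We turn to the corollary. Two partners of $P_0$ have the same bias measure. If they also have the same mean, condition (c) applied to them shows that they are equal. This proves (i).

For (ii), the identity $\int xx^\top d\nu_y=(1-\lambda)\Sigma_y$ gives equality of the covariances. By (c), $|\eta g|\le\|\delta\|$ for smooth 1-Lipschitz $g$, with equality for a linear function. Kantorovich duality gives $\mathcal W_1=\|\delta\|$. Applying (c) to increasing functions of $\theta^\top x$ gives the stochastic order.

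In (iii), $\nu_1$ is the translate of $\nu_0$ by $\delta\neq0$. A finite signed measure invariant under a nonzero translation vanishes. Exact transfer would therefore force $(1-\lambda)\Sigma_0=0$. ∎

### A.3 Proof of Theorem 3.2

For $k=2$ and exchangeable weights, $I$ is uniform on $\{1,2\}$ and independent of $A$. Thus $D=(1-A)X$, where $X\sim\bar P$ is independent of $A$. Consequently,
$$Z=\sum_{i\ge1}A_1\cdots A_{i-1}(1-A_i)X_i,\qquad X_i\ \text{i.i.d. from }\bar P .$$
For uniform weights, $A$ has density $2a$ on $[0,1]$, so $1-A$ is Beta$(1,2)$. By Sethuraman (1994), placing these stick-breaking weights at the points $X_i$ produces a Dirichlet process with parameter measure $2\bar P$. Hence $Z\sim Q$.

If the pair transfers exactly, condition (c) gives $P_1-P_0=-\partial_\delta Q$. This implies (3.2) and $|\partial_\delta Q|\le P_0+P_1=2\bar P$.

Conversely, suppose that $|\partial_\delta Q|\le2\bar P$. The measures in (3.2) are nonnegative and have finite second moments. For test functions $g$, they satisfy
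$$P_1g-P_0g=\delta^\top\mathbb E\nabla g(Z).$$
Cutting off and mollifying extends this identity to $\mathcal C$. Taking $g=1$ shows that both measures have mass one. Taking $g$ linear shows that their mean difference is $\delta$. Theorem 3.1 now proves (i).

For (ii), we use the identity of Cifarelli and Regazzini (1990): for bounded support and large $z$,
$$\mathbb E(z-\theta^\top Z)^{-2}=\exp\Big\{-2\int\log(z-\theta^\top x)\,d\bar P(x)\Big\}.$$
The right side equals $1/(\psi_0\psi_1)$. Apply (c) to a function that equals $(z-\theta^\top x)^{-1}$ near the convex hull of the supports. This gives
$$\frac{\psi_1'}{\psi_1}-\frac{\psi_0'}{\psi_0}=\frac{\theta^\top\delta}{\psi_0\psi_1},\qquad\text{that is,}\qquad\Big(\frac{\psi_1}{\psi_0}\Big)'=\frac{\theta^\top\delta}{\psi_0^2}.$$
Since $\psi_1/\psi_0\to1$ as $z\to\infty$, integration gives (3.3). ∎

### A.4 Proof of Theorem 3.3

Assume $\delta\ne0$. Let $\lambda_3=\mathbb E\sum_jW_j^3=\mathbb EA^2$, so that $0\le1-\lambda_3\le2(1-\lambda)$. Put
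$$k_y(\theta)=\mathbb E_{P_y}\{\theta^\top(X-\mu_y)\}^3 .$$
Mixing multiplies second central moments by $\lambda$ and third central moments by $\lambda_3$. Using $\mu_1=-\mu_0=\delta/2$ and $\Sigma_0+\Sigma_1=2I_d$, we obtain
$$\Theta(\theta):=\int(\theta^\top x)^3d\kappa=3(1-\lambda)(\theta^\top\delta)\|\theta\|^2+(1-\lambda_3)\{k_1(\theta)-k_0(\theta)\}.\tag{A.6}$$

Let $u=\delta/\|\delta\|$ and $\Theta^*=\sup_{\|\theta\|=1}|\Theta(\theta)|$. With $e_i$ the coordinate vectors, apply to (A.6) the operation
$$F\mapsto\frac16\sum_{i=1}^d\{F(u+e_i)+F(u-e_i)-2F(u)\}.$$
It sends $(\theta^\top x)^3$ to $(u^\top x)\|x\|^2$, and $3(\theta^\top\delta)\|\theta\|^2$ to $(d+2)\|\delta\|$. It therefore sends $k_y$ to $\operatorname{Cov}_{P_y}(u^\top X,\|X-\mu_y\|^2)$, whose absolute value is at most $\sqrt2\,\tau_y$.

Since $\|u+e_i\|^3+\|u-e_i\|^3\le8$, the image of $\Theta$ is at most $5d\,\Theta^*/3$ in absolute value. It follows that
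$$\|\delta\|\le\frac{2\sqrt2(\tau_0+\tau_1)}{d+2}+\frac{5\,\Theta^*}{3(1-\lambda)}.\tag{A.7}$$

It remains to bound $\Theta^*$. Since $|s''''|\le1/8$,
$$\Big|s(1+t)-s(1-t)-2s'(1)t-\tfrac13s'''(1)t^3\Big|\le t^4/96 .$$
Replace $t$ by $t\theta^\top x$, with $\|\theta\|=1$ and $0<t\le1$, and integrate against $\kappa$. The linear term vanishes. Jensen's inequality gives $\int(\theta^\top x)^4d|\kappa|\le4m_4$. By (A.1),
$$\tfrac13|s'''(1)|\,t^3\,\Theta^*\le2\varepsilon(1)+m_4t^4/24 .$$
Here $s'''(1)\ne0$, $m_4\ge1$ and $\varepsilon(1)\le1/4$. Choose $t=(\varepsilon(1)/m_4)^{1/4}$, or let $t\to0$ if $\varepsilon(1)=0$. This gives $\Theta^*\le Cm_4^{3/4}\varepsilon(1)^{1/4}$, and (A.7) proves the theorem. ∎

### A.5 Proof of Proposition 3.1

Write $c=c_{n,K}$. Given $n-1$ independent observations, let $V(x)$ be the displacement from $x$ to a uniformly chosen one of its $K$ nearest neighbours. A synthetic point has the law of $X+UV(X)$, with $X\sim P$ independent of the other observations.

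Let $F_x(t)=P(\|X-x\|\le t)$ and $T=F_x(\|V(x)\|)$. The law of $T$ is the equal mixture of Beta$(k,n-k)$ for $k\le K$. Thus
$$c=v_d^{-2/d}\,\mathbb ET^{2/d},\qquad\mathbb ET^a\asymp(K/n)^a\quad(a>0).$$
Assumption 3.1 gives $F_x(t)\asymp t^d$, uniformly for $x\in\bar\Omega$ and $t\le\operatorname{diam}\Omega$. Hence $\|V(x)\|\asymp T^{1/d}$. Setting $r(x)=\mathbb E\|V(x)\|^2$, we have, uniformly on $\bar\Omega$,
$$r(x)=O(c),\qquad\mathbb E\|V(x)\|^3=o(c).\tag{A.8}$$

As $t\to0$, the ratio $F_x(t)/t^d$ tends to $v_dp(x)$ in $\Omega$, and to $v_dp(x)/2$ on $\partial\Omega$. By (A.8), displacements above any fixed size contribute $o(c)$ to both $r(x)$ and $\mathbb ET^{2/d}$. Therefore
$$\frac{r(x)}c\to\begin{cases}p(x)^{-2/d},&x\in\Omega,\\ 2^{2/d}p(x)^{-2/d},&x\in\partial\Omega.\end{cases}\tag{A.9}$$
For $x\in\Omega$ and small $t$, the direction of $V(x)$ given $\|V(x)\|=t$ has density proportional to $p(x+t\theta)$ on the unit sphere. It becomes uniform as $t\to0$, so
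$$c^{-1}\,\mathbb EV(x)V(x)^\top\to d^{-1}p(x)^{-2/d}I_d .\tag{A.10}$$

The mean displacement has an exact expression. Given the sample, the average squared distance to the $K$ nearest neighbours is
$$\min_{|\mathcal S|=K}\frac1K\sum_{i\in\mathcal S}\|x-X_i\|^2 .$$
This function is locally Lipschitz, with a deterministic bound. At each fixed $x$ there are almost surely no ties, so it is differentiable there, with gradient $-2$ times the average displacement. Taking expectations gives $\mathbb EV(x)=-\nabla r(x)/2$.

Now use Taylor's formula, $\mathbb EU=1/2$ and $\mathbb EU^2=1/3$. The divergence theorem gives
$$(\tilde P-P)g=\frac14\int_\Omega r\operatorname{div}(p\nabla g)-\frac14\int_{\partial\Omega}r\,p\,\partial_{\mathbf n}g+\frac16\int_\Omega p\,\mathbb E[V^\top\nabla^2g\,V]+o(c).$$
With (A.8), this proves the uniform bound.

Put $\alpha=1-2/d$. By (A.9), (A.10) and dominated convergence, $(\tilde P-P)g/c$ tends to
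$$\frac14\int_\Omega p^{-2/d}\nabla p^\top\nabla g+\Big(\frac14+\frac1{6d}\Big)\int_\Omega p^\alpha\operatorname{tr}\nabla^2g-\frac{2^{2/d}}4\int_{\partial\Omega}p^\alpha\partial_{\mathbf n}g .$$
Integrate the middle term by parts. The interior coefficient becomes $\frac14-\alpha(\frac14+\frac1{6d})=a_d$, and the boundary coefficient becomes $-b_d$. The limit is therefore $-\Lambda_P(g)$. ∎

*On condition (B3).* Fix $K$. Given the training sample, let $G$ be the mean change in the loss caused by interpolation, and let $H$ be the mean interpolation distance. Condition (B3) of Lyu et al. (2025) requires $G\ge C_3H$, up to a fixed sign, with probability $1-o(1)$.

For a $C^3$ loss, $|G|\le LH$ for some constant $L$. The bounds above give $\mathbb EH\asymp(\mathbb EH^2)^{1/2}\asymp n^{-1/d}$. By Cauchy–Schwarz, the exceptional event contributes $o(n^{-1/d})$ to both $\mathbb EG$ and $\mathbb EH$. Thus (B3) would force $|\mathbb EG|\gtrsim n^{-1/d}$, whereas Proposition 3.1 gives $\mathbb EG=O(n^{-2/d})$.

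### A.6 Proof of Theorem 3.4

The upper bounds follow from Proposition 3.1. Write $c_1=c_{n_1,K_1}$ and $c_0=c_{n_{0g},K_0}$.

Suppose that the lower bound for the transfer error fails on some neighbourhood of the origin. Pass to a subsequence along which that error is $o(\max(c_0,c_1))$ and $c_y/\max(c_0,c_1)\to\gamma_y$. Then $\max(\gamma_0,\gamma_1)=1$. Proposition 3.1 and Lemma 1 give
$$\gamma_1\Lambda_{P_1}=\gamma_0\Lambda_{P_0}\quad\text{on }\mathcal C.\tag{A.11}$$
We show that this forces both $\gamma_y$ to be positive and $P_0=P_1$.

*The supports agree.* Choose a $C^1$ function $\zeta$ with $\Omega_1=\{\zeta<0\}$, $\partial\Omega_1=\{\zeta=0\}$ and $\nabla\zeta\ne0$ on $\partial\Omega_1$. For $\chi\in C_c^1$, apply (A.11) to $g_t=t\chi\tanh(\zeta/t)$. As $t\downarrow0$, the gradients converge boundedly to $\chi\,\nabla\zeta\,1_{\partial\Omega_1}$.

The volume integrals therefore tend to zero. Since $b_d>0$ and $\chi$ is arbitrary,
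$$\gamma_1p_1^\alpha=\gamma_0p_0^\alpha\,(\mathbf n_0^\top\mathbf n_1)\,1_{\partial\Omega_0}\quad\text{almost everywhere on }\partial\Omega_1,$$
with respect to surface measure. The same identity holds with the classes exchanged.

The two identities show that both $\gamma_y$ are positive and that the boundaries agree up to null sets. They also show that $\mathbf n_0^\top\mathbf n_1$ is positive and has square one. Thus $1_{\Omega_0}$ and $1_{\Omega_1}$ have the same distributional gradient. Both domains are bounded and $C^1$, so $\Omega_0=\Omega_1=:\Omega$. By continuity,
$$\gamma_1p_1^\alpha=\gamma_0p_0^\alpha\quad\text{on }\partial\Omega .\tag{A.12}$$

*The densities agree.* Let $\Phi(t)=t^\alpha/\alpha$ for $d\ne2$, and $\Phi(t)=\log t$ for $d=2$. Put $u=\gamma_1\Phi(p_1)-\gamma_0\Phi(p_0)$. By (A.12), the boundary terms in (A.11) cancel, leaving
$$\int_\Omega\nabla u^\top\nabla g=0\qquad\text{for all }g\in\mathcal C .$$
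Such functions are dense in $H^1(\Omega)$. Hence $\nabla u=0$, and $u$ is constant on the connected set $\Omega$.

If $d\ne2$, then (A.12) gives $u=0$. If $d=2$, then (A.12) gives $\gamma_0=\gamma_1$, so $\log p_1-\log p_0$ is constant. In both cases the densities are proportional, and hence equal. This contradicts $P_0\ne P_1$.

Finally, failure of the lower bound for $\Delta_1$ alone would give (A.11) with $(\gamma_1,\gamma_0)=(1,0)$. The boundary argument has already excluded this. ∎
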